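# Doubling Down on Blackwell: Optimal Rates for Multi-Objective Preference Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Entropy Blackwell Winner (MaxEntBW) is a target for fine-tuning when a judge scores responses on several criteria and its preferences may cycle. Given exact gradients, the `PROSPER` algorithm of Zhang et al. (2026) approximates it to error $O(T^{-1/2}+\sqrt{C\epsilon})$ in $T$ rounds, where $C$ is a concentrability coefficient and $\epsilon$ is the regression error. We improve both terms. Our algorithm, `REDOUBLE`, uses the same regression loss with new labels. For a fixed number of criteria and fixed regularization, its last policy has error $\tilde O(T^{-3}+C\epsilon)$. With polynomially many criteria, the error is $\tilde O(T^{-3/2}+C\epsilon)$. These guarantees hold with finitely many samples per prompt, and that number does not depend on $C$. We prove that $T^{-3}$, $T^{-3/2}$ and $C\epsilon$ are each optimal up to logarithmic factors, and that labels of `PROSPER`'s kind cannot beat $T^{-1}+\sqrt{C\epsilon}$.

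## 1 Introduction

An old story has the inventor of chess ask to be paid in wheat: one grain on the first square, and twice as much on each square after it. The king learns too late how few doublings separate a little from a lot. The same arithmetic helps in fine-tuning. A response to which the reference model gives $C$ times too little probability is only $\log_2 C$ doublings from its proper weight.

We apply this observation to preference fine-tuning with several criteria, each possibly intransitive. Zhang et al. (2026) introduced the MaxEntBW $\pi^\star$ for this setting and approximated it by regressing on gradients of the game value $V$. Their main result (Theorem 4.2) says that one of the first $T$ iterates satisfies

$$V(\pi^\star)-V(\hat\pi)\le O\big(T^{-1/2}+\sqrt{C\epsilon}\big).\tag{1}$$

Both terms are costly. Each round requires generating, judging and training, and further rounds do not reduce the second term. Moreover, (1) assumes exact gradients, whereas an implementation has only samples. We therefore ask: *how good a policy can $T$ rounds of sampling and regression produce?*

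Our algorithm is `REDOUBLE`, for **RE**gression with **DOUBL**ing **E**nvelopes. It searches among policies lying below twice the sum of its earlier policies, so a response that stays useful keeps doubling its allowance. We make three contributions.

**1. We improve the rate from $T^{-1/2}$ to $T^{-3}$.** With $m$ criteria and regularization $\beta\le1$, the optimization error is $\tilde O(m/(\beta T^3))$ once $T$ exceeds $m$ by a logarithmic factor. For every $m$, it is $\tilde O(1/(\beta T^3)+\sqrt{\ln m}/T^{3/2})$. Both bounds hold for the last policy, with finite samples.

**2. We improve the error floor from $\sqrt{C\epsilon}$ to $\tilde O(C\epsilon)$.** We use binary labels, for which squared error $\epsilon$ can corrupt only $O(\epsilon)$ probability mass. We also show that these errors do not accumulate over epochs.

**3. We prove matching lower bounds.** The exponents of $T$ are optimal when the sample size is well below $C$, and the floor is optimal at every sample size.

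Like (1), our guarantee assumes that the regressions posed by the algorithm are solved accurately. Our labels differ from `PROSPER`'s, and Section 5 shows that such a change is necessary. With labels of the original kind, we obtain the best possible bound, $\tilde O(T^{-1}+\sqrt{C\epsilon})$.

## 2 Related Work

**Learning from Intransitive Preferences.** Bhatia et al. (2020) defined Blackwell winners. The closest work to ours is Zhang et al. (2026), from which we take the objective and the regression assumption. The regression loss is due to Gao et al. (2024). We know of no earlier improvement of (1). For one criterion, Munos et al. (2023) and Tiapkin et al. (2025) study games in which both players are regularized. In the MaxEntBW objective, the learner is not.

**Faster Game Solving.** The exponent $3/2$ is known in other access models. Karmarkar et al. (2026) solve matrix games to accuracy $\delta$ with $\tilde O(\delta^{-2/3})$ matrix-vector products, matching the lower bound of Kornowski and Shamir (2024). Carmon et al. (2021) obtain the same exponent by ball acceleration. These methods repeatedly pass over all actions and do not treat regression error. Ours sees only sampled responses and uses no momentum.

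**Sampling and Reweighting.** Solving a sampled problem and doubling the weights of violators is an idea of Clarkson (1995). Assadi (2024) used it to approximate matchings in $O(\delta^{-1}\log n)$ passes. Balancing two potentials to gain a cube root is the idea behind width reduction (Christiano et al., 2011; Ene and Vladu, 2019). Our main new step combines doubling with the Frank–Wolfe recursion (Jaggi, 2013): doubling shrinks the effective diameter in that recursion to $\tilde O(1/T)$. Our lower bound hides a chain like that of Nesterov (2004) in a pointer-chasing problem.

## 3 Counting Rounds: A Model for Regression-Based Fine-Tuning

### 3.1 Preliminaries

**Notation.** Prompts $x$ come from a distribution on a finite set, and responses lie in a finite set $\mathcal Y$. The reference policy $\mu=\pi_{\mathsf{ref}}$ has full support. The judge returns $\mathcal P^k(y\succ y'\mid x)\in[0,1]$ for $k\in[m]$. A prompt with fewer criteria can repeat one. We often fix a prompt and omit $x$. For a nonnegative vector $r$ on $\mathcal Y$, we write $r(H)=\sum_{z\in H}r(z)$ and $|r|=r(\mathcal Y)$. Inequalities between vectors are pointwise.

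**The Game Value.** We use the closed form derived by Zhang et al. (2026):

$$F_k(\pi\mid x)=-\beta\ln\mathbb E_{y'\sim\mu(x)}\exp\Big(-\tfrac1\beta\,\mathbb E_{y\sim\pi(x)}\mathcal P^k(y\succ y'\mid x)\Big),\qquad V(\pi)=\mathbb E_x\min_kF_k(\pi\mid x).$$

Each $F_k$ is concave, takes values in $[0,1]$, and is 1-Lipschitz in $\ell_1$. A MaxEntBW $\pi^\star$ maximizes $V$. We fix $C\ge2$ with $\pi^\star\le C\mu$. Our upper bounds use no other property of $\pi^\star$.

**Regression.** Given a base policy $\pi$, a step size $\eta$ and a label $\ell(x,z)\in[0,1]$, a regression returns a policy $\pi^+$. With $f=\eta^{-1}\ln(\pi^+/\pi)$, its loss is

$$\mathbb E_{x,\,z\sim\pi(x),\,z'\sim\mu(x)}\big(f(x,z)-f(x,z')-\ell(x,z)+\ell(x,z')\big)^2.\tag{2}$$

We call $\ell$ an *averaged label* if, at each prompt, it is a convex combination of the functions $z\mapsto\mathcal P^k(z\succ y')$. The exact and estimated gradients of `PROSPER` are averaged labels.

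### 3.2 Round-Based Algorithms

A *$(T,M)$-algorithm* starts with $\mu$ as its only trained policy and repeats the following $T$ times.

1. For each prompt, it draws a batch of at most $M$ responses from trained policies. It observes the judge's scores among all responses drawn so far, and their probabilities under the trained policies.
2. It chooses a trained base policy, a step size $\eta\in[2^{-T},1]$ and a label. The label of $z$ may be any function of $z$, its judge scores against drawn responses, and its probabilities under trained policies.
3. It calls the regression once and adds the result to the trained policies.

The output is a trained policy or a mixture of them. As in (1), the regression is a black box, and the data it uses internally are not counted.

## 4 `REDOUBLE`: Regression with Doubling Envelopes

All prompts follow the same schedule, so we describe one. Set $\zeta=T^{-4}$ and $I=\lceil\log_2C\rceil$.

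**Key Step #1: Summarizing Responses by Score Vectors.** Draw a pool $y_1,\dots,y_N\sim\mu$ once, and put $J=mN$. Define $a(z)\in[0,1]^J$ by $a_{kj}(z)=\mathcal P^k(z\succ y_j)$, and let $a(r)=\sum_zr(z)a(z)$. The empirical criteria and their soft minimum are

$$\hat F_k(a)=-\beta\ln\frac1N\sum_je^{-a_{kj}/\beta},\qquad W_\alpha(a)=-\alpha\ln\frac1m\sum_ke^{-\hat F_k(a)/\alpha}.$$

They satisfy $\min_k\hat F_k\le W_\alpha\le\min_k\hat F_k+\alpha\ln m$.

Call $W:\mathbb R^J\to\mathbb R$ an *$S$-smooth score* if it is concave, its gradient lies in the simplex $\Delta_J$, and

$$W(a+h)\ge W(a)+\langle\nabla W(a),h\rangle-\tfrac S2\|h\|_\infty^2.$$

The second derivative of a log-sum-exp is a variance. Hence convex combinations of the $\hat F_k$ are $(1/\beta)$-smooth scores, and $W_\alpha$ is a $(1/\beta+1/\alpha)$-smooth score.

**Key Step #2: Optimizing Below an Envelope.** Keep a buffer $\mathcal B$ of trained policies, initially $\{\mu\}$. Its *envelope* is

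$$b=\min\Big\{C\mu,\ 2\sum_{\pi\in\mathcal B}\pi\Big\}.$$

The routine $\mathsf{Solve}(W)$ draws $z_1,\dots,z_{M'}$ from the uniform mixture $\nu$ of the buffer and sets $\hat b_i=b(z_i)/(M'\nu(z_i))$. It then solves the concave program

$$\max_{\omega\in[0,1]^{M'}:\ \sum_i\hat b_i\omega_i=1}\ W\Big(\sum_i\hat b_i\omega_ia(z_i)\Big)-\frac\zeta2\sum_i\hat b_i\omega_i^2.$$

At the optimum, let $\hat a=\sum_i\hat b_i\omega_ia(z_i)$ and $q=\nabla W(\hat a)$. The KKT conditions give a threshold $c$ with $\omega_i=\omega_{q,c}(z_i)$, where

$$\omega_{q,c}(z)=\operatorname{clip}_{[0,1]}\big((\langle q,a(z)\rangle-c)/\zeta\big).$$

The routine returns the target $p=b\,\omega_{q,c}$, which can be evaluated at any response. If the program is infeasible, it returns $p=\mu$ with arbitrary $q\in\Delta_J$ and $\hat a\in[0,1]^J$.

**Key Step #3: Fitting the Target with Binary Labels.** The routine $\mathsf{Distill}(p)$ starts from $\pi_0=\mu$ and $Z_0=2C$. In round $t$, it regresses from base $\pi_t$ on

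$$\ell_t(z)=\mathbf 1\{Z_t\pi_t(z)<p(z)+\zeta\mu(z)\}$$

and receives $\pi_{t+1}=\pi_te^{\eta_tf_t}$. The next batch includes a fresh anchor $z_0\sim\mu$, which is used to set

$$Z_{t+1}=Z_t\exp\big(\eta_t(\ell_t(z_0)-f_t(z_0)-\tfrac12)\big).$$

Let $A$ be the bound in Assumption 4.1 below. The step size is $1/(2A)$ for $\lceil8A\ln(2C/\zeta)\rceil$ rounds. It then shrinks by a factor $3/4$ in each of $\lceil4\ln(1/\zeta)\rceil$ further rounds. The routine returns its last policy.

**Assembling the Algorithm.** Take $\alpha=\min\{T^{-3/2}(\ln m)^{-1/2},\,(T\ln m)^{-1}\}$, or $\alpha=1$ if $m=1$.

> **Algorithm 1: `REDOUBLE`**
>
> - $\mathsf{Step}(W)$: obtain $p$ from $\mathsf{Solve}(W)$ and add $\mathsf{Distill}(p)$ to $\mathcal B$.
> - $\mathsf{Epoch}(W)$: run $\mathsf{Step}(W)$ and record its $q$. Then run $\mathsf{Step}(\langle q,\cdot\rangle)$ another $I-1$ times.
> - Main loop: repeat $\mathsf{Epoch}(W_\alpha)$ as often as the budget allows, reserving one final $\mathsf{Step}(W_\alpha)$. Output the last policy.

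The first step of an epoch doubles the envelope on high-scoring responses. This can help $\pi^\star$ only a limited amount in total. So in a typical one of $n$ epochs, $\pi^\star$ has only $O(\ln C/n)$ uncovered mass on these responses. The remaining steps find that mass, or an equally good substitute. Moving so little mass incurs little curvature, which turns the Frank–Wolfe rate $1/n$ into $(\ln C)^2/n^3$.

### 4.1 Performance Guarantee for `REDOUBLE`

**Assumption 4.1.** Every regression called by the algorithm has loss (2) at most $\epsilon$. Its output satisfies $|f(x,z)-f(x,z')|\le A$ for all $x,z,z'$, where $A\ge1$.

The first condition is Assumption 4.1 of Zhang et al. (2026), applied to the labels in use. The second is, up to a factor of two, the advantage bound assumed in their proof (Appendix B.3). For a given model class, fitting gradients and fitting binary labels are different requirements. Both are met if the regression can fit any $[0,1]$-valued label.

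Write $\beta_0=\min\{\beta,1\}$. In our upper bounds, $\tilde O$ hides factors polynomial in $A$, $\ln C$ and $\ln T$.

**Theorem 4.2.** *There is an $M=\operatorname{poly}(T,m,e^{1/\beta},\ln|\mathcal Y|)$, independent of $C$, for which the following hold under Assumption 4.1.*

*(a) `REDOUBLE` is a $(T,M)$-algorithm, and its output satisfies*

$$\mathbb E\big[V(\pi^\star)-V(\hat\pi)\big]\le\tilde O\left(\min\left\{\frac1T,\ \frac1{\beta_0T^3}+\frac{\sqrt{\ln m}}{T^{3/2}}\right\}+C\epsilon\right).$$

*(b) Suppose $T\ge m\cdot\operatorname{poly}(A,\ln C,\ln T)$ for a sufficiently large polynomial. With the schedule of scores in Appendix A.4, the output satisfies*

$$\mathbb E\big[V(\pi^\star)-V(\hat\pi)\big]\le\tilde O\left(\frac m{\beta_0T^3}+C\epsilon\right).$$

For a fixed rubric size and fixed $\beta$, accuracy $\delta$ therefore takes about $\delta^{-1/3}$ rounds and regression error $\delta/C$. The bound (1) requires $\delta^{-2}$ rounds and error $\delta^2/C$.

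The limit on $M$ is what makes rounds scarce. With exact expectations, as assumed in (1), convergence is exponentially fast.

**Corollary 4.3.** *Suppose expectations can be computed exactly, and let $\zeta>0$ be any sufficiently small number. Under Assumption 4.1, $O(A\ln(C/\zeta))$ regressions give expected error $O(\zeta+AC\epsilon\ln(C/\zeta))$.*

One can also improve (1) while keeping gradients as labels. The following uses the classical Bregman proximal point step (Chen and Teboulle, 1993), which Tiapkin et al. (2025) also apply to preference games.

**Proposition 4.4.** *Suppose expectations can be computed exactly. There is a rule choosing supergradients of $V$ as labels such that, under Assumption 4.1, some iterate has error at most $(A+1)\ln C/T+O(\sqrt{C\epsilon})$.*

Appendix A proves all three results.

## 5 `REDOUBLE` Attains the Optimal Exponents

Two questions remain. Every judge in this section satisfies $\mathcal P^k(y\succ y')+\mathcal P^k(y'\succ y)=1$. The proofs are in Appendix B.

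### 5.1 Can Fewer Rounds Suffice?

**Theorem 5.1.** *Fix $\beta>0$. For all $T,M\ge1$ and $\epsilon\in(0,1]$, there is a $C_0=O(G\ln(2G))$, where $G=MT^3(T+\ln(1/\epsilon))$, with the following property. For every even $C\ge C_0$ and every $(T,M)$-algorithm, there are single-prompt instances with $\pi^\star\le C\mu$, and regressions satisfying Assumption 4.1 with $A=2$, on which the expected error is at least*

- *$c_\beta T^{-3}$, with one criterion;*
- *$c_\beta T^{-3/2}$, with $O(T^6\ln C)$ criteria.*

*Here $c_\beta>0$ depends only on $\beta$.*

In these instances, $|\mathcal Y|=\operatorname{poly}(C,T)$. We may take $C$ and $1/\epsilon$ polynomial in $T$, with $C\epsilon\ll T^{-3}$ and $M$ as in Theorem 4.2. Both rates in that theorem are then tight up to powers of $\ln T$.

### 5.2 Can the Floor Be Lowered, or the Labels Kept?

**Theorem 5.2.** *Let $C\ge2$, $\beta>0$ and $m=1$. The following worst-case errors hold under Assumption 4.1 with $A=1$, even for $M=\infty$.*

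*(a) Every $(T,M)$-algorithm has error $\Omega(\min\{1,C\epsilon\})$.*

*(b) Every $(T,M)$-algorithm using only averaged labels has error $\Omega(\min\{1,\ T^{-1}+\sqrt{C\epsilon}\})$.*

Thus Proposition 4.4 is optimal for averaged labels up to a factor $O(A\ln C)$. Improving either of its terms requires different labels.

## 6 Conclusion

We determined, up to logarithmic factors, the optimal dependence on rounds and regression error for learning a MaxEntBW. The results have limits. `REDOUBLE` takes $C$ as input, and its sample size is a large polynomial that grows exponentially in $1/\beta$. Part (b) of Theorem 4.2 uses centroids in dimension $m$, whose computational cost we do not bound. We do not know whether its factor $m$ is necessary, and we have run no experiments.

## Appendix A: Detailed Proofs for Section 4

The proof of Theorem 4.2 has four parts:

1. Sampling error.
2. Regression error.
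3. Progress in one epoch.
4. Convergence.

We may assume that $T$ exceeds a large constant and allows one epoch and a final step. Otherwise the bounds are trivial, and the algorithm outputs $\mu$. Under this assumption, all step sizes are at least $2^{-T}$.

### A.1 Sampling Error

**Lemma A.1.** *For $N=\lceil32m^2e^{2/\beta}T^6\ln(2|\mathcal Y|)\rceil$,*

$$\mathbb E\max_k\sup_\pi|\hat F_k(a(\pi))-F_k(\pi)|\le T^{-3}.$$

*Proof.* Both partition functions are at least $e^{-1/\beta}$, so the error for criterion $k$ is at most $\beta e^{1/\beta}$ times their difference. The map $t\mapsto e^{-t/\beta}-1$ is $(1/\beta)$-Lipschitz on $[0,1]$ and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of that difference by

$$\frac4\beta\,\mathbb E\max_{z}\Big|\frac1N\sum_j\sigma_ja_{kj}(z)\Big|\le\frac4\beta\sqrt{\frac{2\ln(2|\mathcal Y|)}N},$$

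where the $\sigma_j$ are independent signs. Sum over $k$. ∎

For a score $W$, let $L(b)$ be the maximum of $W(a(\pi))$ over distributions $\pi\le b$. Scores are 1-Lipschitz in $\ell_\infty$. Since $|b|\ge2$, any $0\le r\le b$ becomes a distribution below $b$ after adding or removing mass $\big||r|-1\big|$. Hence

$$L(b)\ge W(a(r))-\big||r|-1\big|.\tag{3}$$

**Lemma A.2.** *Take $M'=\Theta(JT^{10}\ln T)$ with a sufficiently large constant. At each prompt, with probability at least $1-\zeta$, every call to $\mathsf{Solve}$ is feasible and satisfies*

$$|c|\le1,\qquad\big||p|-1\big|\le\zeta,\qquad\|a(p)-\hat a\|_\infty\le\zeta.$$

*On this event, with $g(z)=\langle q,a(z)\rangle$, every distribution $\pi$ satisfies*

$$W(a(\pi))\le W(\hat a)+\langle\pi-p,g-c\rangle+2\zeta,\tag{4}$$

*and*

$$W(\hat a)-2\zeta\le L(b)\le W(\hat a)+3\zeta.\tag{5}$$

*Proof.* Condition on the past, and add a coordinate $a_0\equiv1$. The sum $\sum_i\hat b_i\omega_{q,c}(z_i)a_j(z_i)$ is an average of independent variables in $[0,2T]$. Its mean is $\sum_zb(z)\omega_{q,c}(z)a_j(z)$. Both quantities are $(2T/\zeta)$-Lipschitz in $(q,c)\in\Delta_J\times[-1,1]$ for the $\ell_1$ norm.

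Apply Hoeffding's inequality on a net of size $O(T/\zeta^2)^{J+1}$. With probability at least $1-\zeta/T$, the two quantities differ by at most $\zeta$ for all $q,c,j$. Take a union bound over calls.

The choice $c=-1$, $j=0$ gives $\sum_i\hat b_i>1$. So the program is feasible, some $\omega_i$ is positive, and some $\omega_i$ is below one. This forces $-\zeta<c<1$. The other two estimates follow from the uniform bound.

Concavity gives $W(a(\pi))\le W(\hat a)+\langle\pi-p,g\rangle+\zeta$. Subtracting $c$ from $g$ costs at most $\zeta$, which proves (4).

We have $p=b$ where $g\ge c+\zeta$, and $p=0$ where $g\le c$. Thus $\langle\pi-p,g-c\rangle\le\zeta$ whenever $\pi\le b$. This gives the upper bound in (5), and (3) gives the lower bound. ∎

We take $M=N+M'+1$. From now on we work on the event of Lemma A.2, whose failure adds at most $\zeta$ to the expected error.

### A.2 Regression Error

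**Lemma A.3.** *Suppose $\mathsf{Distill}(p)$ uses $T_0=O(A\ln(C/\zeta))$ rounds and returns $\hat\pi$. There is a random $\xi(x)\ge0$ with $\mathbb E\xi=O(T_0C\epsilon)$ such that the following holds. At every prompt where $0\le p\le C\mu$ and $\big||p|-1\big|\le\zeta$, some set $H$ satisfies*

$$\pi^\star(H)\le\xi,\qquad2\hat\pi\ge p\ \text{ outside }H,\qquad\|\hat\pi-p\|_1\le O(\zeta)+\xi.$$

*Proof.* Put $u_t=Z_t\pi_t$ and $\tilde p=p+\zeta\mu$. Define the error relative to the anchor,

$$\delta_t(z)=f_t(z)-\ell_t(z)-f_t(z_0)+\ell_t(z_0).$$

The update of $Z_t$ gives

$$u_{t+1}=u_t\exp\big(\eta_t(\ell_t-\tfrac12+\delta_t)\big),\qquad|\ell_t-\tfrac12+\delta_t|\le A+\tfrac12.$$

At a fixed prompt, the loss (2) equals

$$\operatorname{Var}_{\pi_t}(f_t-\ell_t)+\operatorname{Var}_\mu(f_t-\ell_t)+\big(\mathbb E_{\pi_t}(f_t-\ell_t)-\mathbb E_\mu(f_t-\ell_t)\big)^2.\tag{6}$$

The anchor is fresh. So, averaging over prompts and anchors, $\delta_t^2$ has mean at most $\epsilon$ under $\pi_t$ and at most $2\epsilon$ under $\mu$.

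Let $B_t=\{|\delta_t|>1/4\}$ and $\chi_t=\pi_t(B_t)+\mu(B_t)$. Markov's inequality gives $\mathbb E\chi_t\le48\epsilon$. Set $\chi=\sum_t\chi_t$ and $B=\bigcup_tB_t$, so that $\mu(B)\le\chi$.

*Outside $B$.* Let $d_t=\ln(u_t/\tilde p)$. Initially $0\le d_0\le\ln(2C/\zeta)$. Each round moves $d_t$ in the direction of zero by between $\eta_t/4$ and $3\eta_t/4$. Therefore

$$|d_{t+1}|\le\max\{|d_t|-\eta_t/4,\ 3\eta_t/4\}.$$

After the constant-step phase, $|d_{t+1}|\le3\eta_t/4$. This inequality persists as the step size shrinks by factors of $3/4$. The final vector $u$ thus satisfies $e^{-\zeta}\tilde p\le u\le e^\zeta\tilde p$ outside $B$.

*Inside $B$.* Let $v_t=\max\{u_t,3\tilde p\}$. Outside $B_t$, either $u_t\ge\tilde p$ and $u_{t+1}\le u_t$, or $u_t<\tilde p$ and $u_{t+1}\le3\tilde p$. On $B_t$, we have $u_{t+1}\le3u_t$. Hence

$$v_{t+1}\le v_t+2u_t\mathbf 1_{B_t},\qquad u_t(B_t)\le|v_t|\chi_t.$$

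Also $v_0\le6C\mu$. If $\chi\le1$, it follows that $|v_t|\le6Ce^{2\chi}\le50C$ for all $t$, and

$$u(B)\le6C\mu(B)+100C\chi=O(C\chi).$$

*Normalization.* Suppose $C\chi$ is below a small absolute constant. The two estimates and $p(B)\le C\chi$ give $\|u-p\|_1=O(\zeta+C\chi)$. Thus $|u|=1+O(\zeta+C\chi)$, and $\hat\pi=u/|u|$ has the stated properties with $H=B$ and $\xi=\kappa C\chi$, for an absolute constant $\kappa$.

Otherwise take $H=\mathcal Y$. The claims are then trivial if $\kappa$ is large enough. ∎

*Proof of Corollary 4.3.* At each prompt, compute a maximizer $p$ of $\min_kF_k$ over distributions $p\le C\mu$. Run $\mathsf{Distill}(p)$ once, and apply Lemma A.3 and the Lipschitz property. ∎

### A.3 Progress in One Epoch

Fix an $S$-smooth score $W$, and define

$$\Delta(b)=W(a(\pi^\star))-L(b),\qquad\Psi(b)=\sum_z\pi^\star(z)\Big(\log_2\frac{\pi^\star(z)}{b(z)}\Big)_+.$$

Both are nonincreasing as the envelope grows. Moreover $0\le\Psi\le\log_2C$, and $\Psi$ does not depend on $W$.

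**Lemma A.4.** *Suppose $\mathsf{Epoch}(W)$ changes the envelope from $b$ to $b'$. Let $\xi$ be the sum of the errors from Lemma A.3 over its steps. There is a $\theta$ with $0\le\theta\le\Psi(b)-\Psi(b')$ such that*

$$\Delta(b)\le2\theta+2\xi+5\zeta,\tag{7}$$

*and, for every $\tau\in[0,1]$,*

$$\Delta(b')\le(1-\tau)\Delta(b)+2\tau\xi+\tfrac S2\tau^2\theta^2+23\zeta.\tag{8}$$

*Proof.* Let $p,q,c,\hat a$ come from the first step, and put $g(z)=\langle q,a(z)\rangle$. Step $i\in\{0,\dots,I-1\}$ has envelope $b_i$ and target $p_i=b_i\omega_{q,c_i}$, with the same $q$ throughout. Let $H$ be the union of the exceptional sets, so $\pi^\star(H)\le\xi$.

Outside $H$, Lemma A.3 gives $b_{i+1}\ge\min\{C\mu,b_i+p_i\}$. In particular,

$$b_{i+1}\ge\min\{C\mu,2b_i\}\quad\text{on }\{g\ge c_i+\zeta\}\setminus H.\tag{9}$$

*The uncovered mass.* Define

$$U=\{g\ge c+\zeta\}\setminus H,\qquad r^+=(\pi^\star-p)_+\mathbf 1_U,\qquad r^-=(p-\pi^\star)_+,\qquad\theta=|r^+|.$$

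On $U$ we have $p=b$. By (9), each $z\in U$ with $\pi^\star(z)>b(z)$ lowers $\Psi$ by at least

$$\pi^\star(z)\min\Big\{1,\log_2\frac{\pi^\star(z)}{b(z)}\Big\}\ge\pi^\star(z)-b(z).$$

Hence $\Psi(b)-\Psi(b')\ge\theta$.

Put $\Gamma=\langle r^+-r^-,g-c\rangle$. A response outside $U$ either has $g-c<\zeta$ or lies in $H$, and $g-c\le2$ everywhere. So (4) and (5) give

$$\Delta(b)\le\Gamma+2\xi+5\zeta.\tag{10}$$

Since $g>c$ on the support of $r^-$, we have $\Gamma\le2\theta$. This proves (7).

*A short feasible move.* We construct $r\le b'$ that gains almost $\Gamma$ while moving mass at most $\theta$.

Let $c^\circ=\max_ic_i\ge c$, and let $p^\circ$ be a target with that threshold. Then $p^\circ\le b'$, $|p^\circ|\ge1-\zeta$, and $p^\circ$ is supported on $\{g>c^\circ\}$. Applying (9) at all $I$ steps gives $b'=C\mu$ on $\{g\ge c^\circ+\zeta\}\setminus H$.

Split $r^+=s_1+s_2$, where $s_1$ is its part on $\{g\ge c^\circ+\zeta\}$. Because

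$$|r^-|=|(\pi^\star-p)_+|+|p|-1\ge\theta-\zeta,$$

we can choose $0\le s_0\le r^-$ with $\theta-\zeta\le|s_0|\le\theta$. Set $r_1=p-s_0+s_1$.

On the support of $s_1$, we have $r_1=\pi^\star\le C\mu=b'$. Elsewhere $0\le r_1\le p\le b'$. Also $|r_1|\le1+2\zeta-|s_2|$, so

$$|(p^\circ-r_1)_+|\ge|p^\circ|-|r_1|\ge|s_2|-3\zeta.$$

Choose $0\le s_3\le(p^\circ-r_1)_+$ with $|s_2|-3\zeta\le|s_3|\le|s_2|$, and put $r=r_1+s_3$. Then $0\le r\le\max\{r_1,p^\circ\}\le b'$.

We have $g>c^\circ$ on the support of $s_3$, and $g<c^\circ+\zeta$ on the support of $s_2$. Since $0\le c^\circ-c\le2$, this gives $\langle s_3-s_2,g-c\rangle\ge-7\zeta$. Furthermore, $\langle s_0,g-c\rangle\le\langle r^-,g-c\rangle$ and $\big||r|-|p|\big|\le3\zeta$. Therefore

$$\langle r-p,g\rangle\ge\Gamma-10\zeta.$$

Finally, $r-p=(s_1+s_3)-s_0$ is a difference of nonnegative vectors of mass at most $\theta$. So $\|a(r-p)\|_\infty\le\theta$.

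*The gain.* The vector $p+\tau(r-p)$ lies below $b'$ and has mass within $4\zeta$ of one. By (3), smoothness and (5),

$$L(b')\ge W\big(\hat a+\tau a(r-p)\big)-5\zeta\ge L(b)+\tau\Gamma-\tfrac S2\tau^2\theta^2-18\zeta.$$

Combining this with (10) proves (8). ∎

**Lemma A.5.** *Run $n$ epochs with the same score. Let $\Theta$ and $\Xi$ be the sums of their values of $\theta$ and $\xi$. The final envelope satisfies*

$$\Delta(b)\le O\left(\min\Big\{\frac\Theta n,\frac{S\Theta^2}{n^3}\Big\}+\frac\Xi n+n\zeta\right).$$

*Proof.* At least $n'=\lceil n/2\rceil$ epochs have both $\theta\le\bar\theta=4\Theta/n$ and $\xi\le\bar\xi=4\Xi/n$. Applying (7) to one of them gives the first bound in the minimum.

Let $D_i$ be the gap after the $i$th such epoch. The other epochs do not increase the gap. Taking $\tau=2/(i+1)$ in (8) gives

$$i(i+1)D_i\le(i-1)iD_{i-1}+4i\bar\xi+2S\bar\theta^2+23i(i+1)\zeta.$$

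Summing over $i\le n'$ yields $D_{n'}\le2\bar\xi+2S\bar\theta^2/(n'+1)+23n'\zeta$. ∎

### A.4 Convergence

Write $\hat V(\pi)=\min_k\hat F_k(a(\pi))$. By (5) and Lemma A.3, a final $\mathsf{Step}(W_\alpha)$ with error $\xi$ returns a policy with

$$\hat V(\hat\pi)\ge L(b)-\alpha\ln m-O(\zeta)-\xi,\tag{11}$$

where $L$ is defined using $W_\alpha$.

*Proof of Theorem 4.2(a).* An epoch takes $O(A\ln C\ln(CT))$ rounds, so $n=\tilde\Omega(T)$ epochs fit in the budget. Lemma A.4 gives $\Theta\le\log_2C$, and Lemma A.3 gives $\mathbb E\Xi=O(TC\epsilon)$.

Combine Lemma A.5, (11) and Lemma A.1. The expected error is at most

$$\tilde O\left(\min\Big\{\frac1T,\frac{1/\beta+1/\alpha}{T^3}\Big\}+C\epsilon\right)+\alpha\ln m+O(T^{-3}).$$

For $m=1$, this is the claim. For $0<\ln m\le T$, both $\alpha\ln m$ and $1/(\alpha T^3)$ equal $\sqrt{\ln m}/T^{3/2}$, which is at most $1/T$. For $\ln m>T$, we have $\alpha\ln m=1/T$, and the minimum in the theorem is $1/T$. ∎

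**The Schedule for Part (b).** Assume $m\ge2$, since part (a) covers $m=1$. We choose weights on the criteria by a center-of-gravity method.

Keep a list of vectors $\phi\in[0,1]^m$, initially containing only zero. Define

$$\Phi(w)=\max_\phi\langle w,\phi\rangle,\qquad\lambda=\min_{w\in\Delta_m}\Phi(w).$$

A *block at scale $h$* does the following.

1. Set $l=h(\lfloor\lambda/h\rfloor+2)$, and let $w$ be the centroid of $\{w\in\Delta_m:\Phi(w)\le l\}$.
2. Run $n$ epochs and one further step with the score $\sum_kw_k\hat F_k$.
3. Append $\phi=(\hat F_k(\hat a))_{k\in[m]}$, using $\hat a$ from that step.

A *cycle* runs blocks at $h=1,\frac12,\frac14,\dots$, through the first scale at most $\zeta$. Run $R=\Theta(m\ln^2T)$ cycles, with a sufficiently large constant, and keep the buffer throughout. Finish with $\mathsf{Step}(W_\alpha)$ for $\alpha=\zeta/\ln m$.

Choose $n$ as large as the budget allows. The hypothesis on $T$ ensures $n\ge1$ and $Rn=\tilde\Omega(T)$.

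*Proof of Theorem 4.2(b).* Let $\Xi$ now be the total error over all epochs. The values of $\theta$ still sum to at most $\log_2C$. Hence at least $R/2$ cycles have both $\sum\theta\le4\log_2C/R$ and $\sum\xi\le4\Xi/R$. Call these cycles *good*.

By Lemma A.5 and (5), every block in a good cycle satisfies

$$\langle w,\phi\rangle\ge\hat V(\pi^\star)-E,\qquad E=O\left(\frac{\ln^2C}{\beta R^2n^3}+\frac\Xi{Rn}+n\zeta\right).$$

Put $\rho=\hat V(\pi^\star)-E-\lambda$. This quantity is at most one and never increases. We claim that it ends at most $2\zeta$.

Suppose otherwise. Each good cycle then has a first block that begins with $\rho>2h$. Its scale is not $1$, and the preceding block shows that $\rho\le4h$. In this block,

$$\langle w,\phi\rangle>\lambda+2h\ge l,$$

so the new vector removes from $\{\Phi\le l\}$ a closed halfspace containing its centroid. Such a halfspace contains at least a $1/e$ fraction of the volume of a convex body (Grünbaum, 1960).

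At the start of the block, the level set contains $(1-h)w^\circ+h\Delta_m$, where $w^\circ$ minimizes $\Phi$. Its relative volume is therefore at least $h^{m-1}$. Level sets only shrink, so each pair $(h,l)$ is cut in this way at most $1+3m\ln(1/h)$ times.

For a given $h$, the condition $2h<\rho\le4h$ permits at most three values of $l$. There are thus only $O(m\ln^2T)$ good cycles, contradicting the choice of $R$. This proves the claim.

By Lemma A.2, each listed $\phi$ has a distribution $\pi$ below the final envelope with $\hat F_k(a(\pi))\ge\phi_k-2\zeta$ for all $k$. By the minimax theorem, some convex combination of the listed vectors has every coordinate at least $\lambda$. Concavity then gives a distribution below the envelope with

$$\hat V\ge\lambda-2\zeta\ge\hat V(\pi^\star)-E-4\zeta.$$

Finally, $\mathbb EE=\tilde O(m/(\beta_0T^3)+C\epsilon)$. Apply (11) and Lemma A.1. ∎

### A.5 Proof of Proposition 4.4

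Fix a prompt, write $V_x=\min_kF_k$, and set $\eta=1/(A+1)$ and $\pi_0=\mu$. Let $p_t$ maximize $V_x(p)-\mathrm{KL}(p\|\pi_t)/\eta$.

The optimality conditions give $p_t\propto\pi_te^{\eta g_t}$, where $g_t$ is a convex combination of the gradients $\nabla F_k(p_t)$ of the worst criteria. Thus $g_t$ is both an averaged label and a supergradient of $V_x$ at $p_t$. Regress on $g_t$ from base $\pi_t$.

Let $\epsilon_t$ be the loss at this prompt, and put $\delta=f-g_t-\mathbb E_{\pi_t}(f-g_t)$. By (6), $\mathbb E_{\pi_t}\delta^2+\mathbb E_\mu\delta^2=\epsilon_t$. Also $|\eta\delta|\le1$, $p_t\le e\pi_t$ and $\pi_{t+1}\propto p_te^{\eta\delta}$. It follows that

$$\mathbb E_{p_t}|e^{\eta\delta}-1|\le6\eta\sqrt{\epsilon_t},\qquad\|\pi_{t+1}-p_t\|_1\le12\sqrt{\epsilon_t},\qquad|\mathbb E_{\pi^\star}\delta|\le\sqrt{C\epsilon_t}.$$

Therefore

$$\begin{aligned}\mathrm{KL}(\pi^\star\|\pi_t)-\mathrm{KL}(\pi^\star\|\pi_{t+1})&=\eta\langle\pi^\star-p_t,g_t\rangle+\mathrm{KL}(p_t\|\pi_t)+\eta\mathbb E_{\pi^\star}\delta-\ln\mathbb E_{p_t}e^{\eta\delta}\\&\ge\eta\big(V_x(\pi^\star)-V_x(\pi_{t+1})-\sqrt{C\epsilon_t}-18\sqrt{\epsilon_t}\big).\end{aligned}$$

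Sum over $t$, average over prompts, and use $\mathrm{KL}(\pi^\star\|\mu)\le\ln C$. ∎

## Appendix B: Detailed Proofs for Section 5

### B.1 Proof of Theorem 5.1

In *pointer chasing*, Alice holds $f_A:[n]\to[n]$ and Bob holds $f_B:[n]\to[n]$. Starting from $1$, they apply $f_A,f_B,f_A,\dots$ for $K$ steps and must output the parity of the result.

**Theorem B.1** (Mao et al., 2024, Corollary 1.3). *Any randomized protocol for this problem with $K-1$ messages, Alice speaking first, and error at most $1/3$ communicates $\Omega(n/K)$ bits.*

**The instances.** Put $n=C/2$, $K=4T+3$ and $Q=2K$. The *nodes* are the pairs $(i,v)$ with $0\le i<Q$ and $v\in[n]$.

For $i<K$, let $f_i=f_A$ when $i$ is even and $f_i=f_B$ when $i$ is odd. For $i\ge K$, let $f_i$ be the identity. Define a path by $v_0=1$ and $v_{i+1}=f_i(v_i)$. Assign to each node the vector

$$\psi_{(i,v)}=\mathbf e_{(i,v)}-\mathbf e_{(i+1,f_i(v))}-\tfrac1Q\mathbf e_{(0,1)},$$

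where the $\mathbf e$ are unit vectors indexed by nodes and $\mathbf e_{(Q,\cdot)}=0$. Each has $\ell_1$ norm at most $3$. Their sum along the path is zero.

Fix a list $\Sigma$ of sign vectors indexed by nodes, closed under negation, such that

$$|\mathbb E_{\sigma\in\Sigma}\,\sigma_u\sigma_{u'}|\le10^{-6}Q^{-3}\qquad(u\ne u').$$

Hoeffding's inequality shows that $O(Q^6\ln(nQ))$ random vectors and their negatives suffice. The responses are the nodes and the members of $\Sigma$. The reference policy puts mass $1/2$ uniformly on each group.

Two responses in the same group tie. For a node $z$, define the two judges by

$$\mathcal P(z\succ\sigma)=\tfrac34+\tfrac1{24}\langle\sigma,\psi_z\rangle,\qquad\mathcal P^{\sigma}(z\succ\sigma')=\tfrac34+\tfrac1{24}\langle\sigma,\psi_z\rangle.$$

The first judge has one criterion. The second has one criterion for each $\sigma\in\Sigma$. These values lie in $[5/8,7/8]$, and the reverse comparisons have the complementary probabilities.

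**A good policy reveals the pointer.** For a policy $\pi$, put

$$\gamma=\pi(\Sigma),\qquad r=\sum_{\text{nodes }z}\pi(z)\psi_z,\qquad s^2=\mathbb E_\sigma\langle\sigma,r\rangle^2.$$

Its win probability against any node is at most $1/2-\gamma/8$. For the first judge, its partition function is therefore at least

$$\tfrac12e^{-1/(2\beta)}e^{\gamma/(8\beta)}+\tfrac12e^{-3/(4\beta)}\,\mathbb E_\sigma\cosh\big(\langle\sigma,r\rangle/(24\beta)\big).$$

For the second judge, choose $\sigma$ with $\langle\sigma,r\rangle\le-s$. The same bound holds for that criterion, with the expectation replaced by $e^{s/(24\beta)}$.

The uniform distribution on the path has $\gamma=0$ and $r=0$, and attains equality. It is thus a MaxEntBW for both judges, with concentrability $2n=C$. Partition functions are at most one, so the two errors are at least

$$c'_\beta(\gamma+s^2)\quad\text{and}\quad c'_\beta(\gamma+s),$$

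respectively, for some $c'_\beta>0$.

Suppose an algorithm beats the claimed bound on every instance of one of the two families. For small enough $c_\beta$, Markov's inequality gives $\gamma\le0.01$ and $s^2\le10^{-5}Q^{-3}$ with probability at least $0.99$. Since $\|r\|_1\le3$, the choice of $\Sigma$ then gives

$$\|r\|_2^2\le s^2+9\cdot10^{-6}Q^{-3}\le10^{-4}Q^{-3}.$$

Let $\pi_{[i]}=\pi(i,v_i)$. We have $r_{(0,1)}=\pi_{[0]}-(1-\gamma)/Q$, and $r_{(i,v_i)}\le\pi_{[i]}-\pi_{[i-1]}$ for $i\ge1$. Summing along the path yields

$$\pi_{[i]}\ge(1-\gamma)/Q-\sqrt Q\,\|r\|_2\ge0.98/Q.$$

Each half of the path thus has mass at least $0.49$.

Draw one response from $\pi$. If it is a node $(i,v)$ with $i\ge K$, output the parity of $v$. Otherwise toss a fair coin. This solves pointer chasing with probability at least $0.99(0.49+0.245)>2/3$.

**Simulating the algorithm.** Bob owns the nodes in odd layers below $K$, and Alice owns all other responses. Each player keeps the probabilities of their own responses under every trained policy. The total masses of the two parts are public, as is the algorithm's randomness.

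For each draw, a public coin selects the owner, who samples within their part. The owner announces the response and, if it is a node, its successor. Owners also announce the trained policies' probabilities of all drawn responses. This takes two messages per round and reveals everything the algorithm observes. Each player can then evaluate the label on their own responses.

To implement the regression, each announces their part of $\sum_z\pi(z)e^{\eta\ell(z)}$, rounded to a multiple of $2^{-D}$. The total lies in $[1,e]$. So both players know the masses of the two parts under the exact update $\tilde\pi\propto\pi e^{\eta\ell}$ to within $O(2^{-D})$. Each also knows $\tilde\pi$ on their own responses to that accuracy.

They publicly fix the two masses as multiples of $2^{-D}$ summing to one. Each then rounds their probabilities to multiples of $2^{-D}$ with the required total. This defines $\pi^+$, with $\|\pi^+-\tilde\pi\|_\infty=O(|\mathcal Y|2^{-D})$.

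Take $D=\Theta(T+\ln(|\mathcal Y|/\epsilon))$ with a large constant. By induction over rounds, all probabilities are at least $4^{-T}/(2|\mathcal Y|)$, and

$$|\ln(\pi^+/\tilde\pi)|\le2^{-T}\sqrt\epsilon/4\le\eta\sqrt\epsilon/4.$$

Assumption 4.1 therefore holds with $A=2$.

Including the final draw, the protocol uses at most $4T+2=K-1$ messages. At most $MT$ responses are drawn during training, each with at most $T$ announced probabilities. The communication is thus $O(MT^2D)$ bits. This contradicts Theorem B.1 once $C$ exceeds a sufficiently large multiple of $MT^3D$, which holds for all $C\ge C_0$. ∎

### B.2 Proof of Theorem 5.2

Take responses $\{0,1\}$ with $\mu(1)=1/C$ and

$$\mathcal P(z\succ y)=\tfrac12+\tfrac\rho2(z-y),\qquad0<\rho\le1.$$

The value is $\rho\pi(1)/2$ plus a constant. The MaxEntBW is the point mass at $1$, with concentrability $C$, and $\mu$ has error at least $\rho/4$. A regression that returns $\mu$ unchanged has loss at most $(2/C)(\ell(1)-\ell(0))^2$.

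**(a)** Give this prompt probability $\min\{1,C\epsilon/2\}$ and set $\rho=1$. Put the remaining probability on a prompt with an indifferent judge. Let the regression leave the policy unchanged on the first prompt and fit exactly on the second. Its loss is at most $\epsilon$. Every trained policy, and every mixture of them, has error at least $\frac14\min\{1,C\epsilon/2\}$.

**(b)** Use a single prompt. Every averaged label has $\ell(1)-\ell(0)=\rho/2$. With $\rho=\min\{1,\sqrt{C\epsilon}\}$, the regression may always return $\mu$, so the error is at least $\rho/4$.

Alternatively, take $\rho=1/T$ and let the regression be exact. The log-odds of response $1$ start at most zero and rise by at most $1/2$ over $T$ rounds. Every trained policy then has $\pi(1)<2/3$, and hence error at least $1/(6T)$. The larger of the two bounds proves the claim. ∎
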